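\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\rm E}}
\newcommand{\head}[1]{\vspace{0.1in}\noindent{\bf #1}}

\begin{document}

\begin{center}
{\Large\sf\bf Bayesian Nonparametric Density Estimation under\\
Selection Bias with Vanishing Weights:\\[2pt]
a Square Root Law for Normal Location Mixtures}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Density estimators for selection biased data usually divide by the weight function, and so need it to be positive. For normal location mixtures we replace this requirement by a much weaker one. Let the weight function be bounded, the variance known and the dimension fixed. The density of interest is a uniformly continuous function of the biased density exactly when the selection probabilities of the permitted components are bounded away from zero. An $L_1$ error $\varepsilon$ in the biased density then becomes an error of at most $\varepsilon^{1/2-o(1)}$. The mixing distribution is otherwise arbitrary, the exponent $1/2$ cannot be improved in general, and under truncation the truncation set need not be known. A companion bound for finite mixtures is free of the dimension.

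On the line, with bounded locations and an unknown common variance in a compact interval, we find the minimax $L_1$ rate, up to a factor $n^{o(1)}$, for every known nonzero weight function of at most exponential growth. The rate is determined by orthogonal polynomials and, to this accuracy, always lies between $n^{-1/2}$ and $n^{-1/4}$. It is attained by a Dirichlet process mixture posterior with no intractable normalizing constant.

\vspace{0.1in}\noindent{\sl Keywords:} Bayesian nonparametric inference; Minimax rate; Remez inequality; Selection bias; Truncation.
\end{abstract}

\section{Introduction}

Let $f$ be a density on $\R^d$ and $w\ge0$ a measurable weight function which is not zero almost everywhere. The data $X_1,\ldots,X_n$ are subject to selection bias if they are independent with density
\begin{equation}\label{bias}
g(x)=\frac{w(x)f(x)}{\int w(z)f(z)\,dz},
\end{equation}
while the object of inference is $f$. For positive measurements we work with their logarithms, so that length bias is $w(x)=e^x$ and log--normal mixtures become normal mixtures.

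In many applications $w$ vanishes on a large set. An instrument has a finite range, a survey has a detection limit, and a study may be reported only if its test statistic is significant. The classical estimators for biased data (Cox, 1969; Jones, 1991; Efromovich, 2004) weight the observations by $1/w$ and do not recover $f$ on such a set.

Hatjispyros, Nicoleris and Walker (2015) gave a Bayesian treatment of length bias. They avoid the denominator of (\ref{bias}) by placing a Dirichlet process mixture of log--normals on $g$ and removing the bias afterwards. Assuming consistency for $g$ and bounded kernel parameters, they prove consistency for $f$. They expect the approach to extend to arbitrary weight functions, but point to truncation, $w={\bf 1}_B$, as a case where $f$ cannot be reconstructed from $g$. This raises two questions. Which selection mechanisms can be undone within the mixture model, and at what cost?

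A normal location mixture is analytic, so $g$ always identifies $f$. Identification says nothing about the cost, since analytic continuation can be arbitrarily unstable. Our first result, for bounded $w$ and known variance, is that stability is decided by the selection probabilities of the \emph{components}. If these are bounded below, debiasing at worst takes the square root of the $L_1$ error, up to a subpolynomial factor. If they are not, there is no uniform bound. Our second result is a bound for mixtures of $k$ components which does not involve the dimension. For a fixed accuracy and a fixed lower bound on the selection probabilities, it gives a sample size polynomial in $k$ and $d$, without separation or boundedness of the means. Our third result concerns the line, with bounded locations and an unknown variance in a compact interval. It gives the minimax rate, up to $n^{o(1)}$, for every weight function of at most exponential growth, and a posterior which attains it.

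The closest earlier work is on truncated samples. Daskalakis et al.\ (2018) learn a single normal distribution, and Kontonis et al.\ (2019) do so when the truncation set is unknown. Daskalakis et al.\ (2021) extrapolate very smooth log--densities on a bounded domain. Tai and Aragam (2023) treat $k$ normal components on the line, with bounded means, known variance and a known window, when the number of lost observations is recorded. They estimate the parameters within $\eta$ from $C_k\eta^{-O(k)}$ observations. Their moment estimators rest on polynomial approximation, as our arguments do, and have a polynomial cost with an unspecified exponent. We know of no earlier sharp rate for truncated mixtures with an unrestricted number of components.

There is also a related literature on the heat equation. H\"older stability for all initial data holds exactly when the observation set is thick, that is, fills a fixed proportion of every cube of some fixed size (Wang et al., 2019; see also Kovrijkine, 2001). Our sets need not be thick, and our mixing distributions need not have compact support.

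Section 2 states the stability results. Section 3 gives the model and its rates of convergence, which Section 4 evaluates for particular weight functions. Section 5 is a discussion, and the proofs are in the Appendix.

\section{Supporting theory and methodology}

Write $\phi_s$ for the ${\rm N}(0,sI)$ density on $\R^d$, $\phi=\phi_1$, and $d_1$ for the $L_1$ distance. In this section the variance is known and the weight is bounded, so after rescaling $f=\phi*P$ and $0\le w\le1$. A draw from the component at $\mu$ is selected with probability
$$Z(\mu)=\int w(x)\phi(x-\mu)\,dx.$$
For $0<\alpha\le1$ let $S_\alpha(w)=\{\mu:Z(\mu)\ge\alpha\}$.

We compare two mixtures $f=\phi*P$ and $f'=\phi*P'$, and their biased versions $g$ and $g'$, in either of two situations.
\begin{itemize}
\item[(i)] Both are biased by the same $w$, and $P,P'$ are concentrated on $S_\alpha(w)$.
\item[(ii)] They are truncated to Borel sets $B$ and $B'$, which may differ, with $P$ concentrated on $S_\alpha({\bf 1}_B)$ and $P'$ on $S_\alpha({\bf 1}_{B'})$.
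\end{itemize}

\head{Theorem 1.} {\it
{\rm(a)} There is a constant $C$, depending only on $d$ and $\alpha$, such that in situations {\rm(i)} and {\rm(ii)}, for every $\varepsilon>0$, the bound $d_1(g,g')\le\varepsilon$ implies
$$d_1(f,f')\le\Psi(\varepsilon):=\varepsilon^{1/2}\exp(CL/\log L),\qquad L=\max\{3,\log(1/\varepsilon)\}.$$

{\rm(b)} If $\inf_{\mu\in S}Z(\mu)=0$, there are mixing distributions $P,P_1,P_2,\ldots$ on $S$ with $d_1(g,g_j)\to0$ and $d_1(f,f_j)\to1$.

{\rm(c)} Let $d=1$ and $w={\bf 1}_{[0,1]}$. As $\varepsilon\to0$ there are $P,P'$ on $[-1,1]$ with $d_1(g,g')\le\varepsilon$ and $d_1(f,f')\ge\varepsilon^{1/2+o(1)}$.}

\vspace{0.1in}
The square root has a simple origin. If $u=\phi*\nu$ for a signed measure $\nu$, then
$$\int(\phi_{1/2}*\nu)^2\,dx=\int u\,d\nu.$$
So it is enough to show that $u$ is small on the support of $\nu$. That support lies within a bounded distance of the places where $w$ is appreciable, and no continuation over long distances is needed. The proof uses a localized form of this identity.

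Situation (ii) allows debiasing without knowledge of $B$. Given any estimate $\widehat g$ of $g$, choose a pair $(\widehat P,\widehat B)$, with $\widehat P$ on $S_\alpha({\bf 1}_{\widehat B})$, whose truncated density minimizes the distance to $\widehat g$ to within $1/n$. Then
$$d_1(\phi*\widehat P,f)\le\Psi\big(2d_1(\widehat g,g)+1/n\big).$$
Kernel estimates are $L_1$ consistent for every density (Devroye and Lugosi, 2001). Hence $f$ can be estimated consistently whatever the Borel set $B$, provided that $P$ is concentrated on $S_\alpha({\bf 1}_B)$ for a known $\alpha$.

The constant in Theorem 1 depends on $d$. The next result trades this for a dependence on the number of components.

\head{Theorem 2.} {\it
There is an absolute constant $C$ with the following properties. Let $0<\eta\le1/2$, $k\ge1$ and $\ell=2+\log\min\{k,1/\eta\}$.

{\rm(a)} In situations {\rm(i)} and {\rm(ii)}, if $P$ and $P'$ have at most $k$ atoms each, then
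$$d_1(g,g')\le(\alpha\eta/k)^{C\log(\ell/\alpha)}\quad\mbox{implies}\quad d_1(f,f')\le\eta.$$

{\rm(b)} Let $w$, $k$ and $\alpha$ be known and $n\ge d^4\{k/(\alpha\eta)\}^{C\log(\ell/\alpha)}$. There is an estimator such that $d_1(\widehat f,f)\le\eta$ with probability at least $0.9$, for every $P$ on $S_\alpha(w)$ with at most $k$ atoms.}

\vspace{0.1in}
These results suggest a methodology. As in Hatjispyros et al.\ (2015), we model $g$ directly. We then remove the bias from the mixing distribution, where the divisor is $Z(\mu)$, instead of from the density, where it would be $w(x)$.

\section{The model and inference}

Now $w$ is known. Let $Z(\mu,s)=\int w(x)\phi_s(x-\mu)\,dx$ and take
\begin{equation}\label{model}
g(x)=\int\frac{w(x)\phi_s(x-\mu)}{Z(\mu,s)}\,Q(d\mu),\qquad Q\sim{\rm DP}(c,P_0),
\end{equation}
with $s$ independent of $Q$. Then $g$ is the biased version of
\begin{equation}\label{debias}
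f=\phi_s*P,\qquad P(d\mu)\propto Z(\mu,s)^{-1}Q(d\mu).
\end{equation}
This passage between a truncated mixture and a mixture of truncated kernels is familiar from likelihood computations (B\"ohning and Kuhnert, 2006; Lee and Scott, 2012). For length bias the kernel in (\ref{model}) is $\phi_s(x-\mu-s)$, so we recover the log--normal kernel of Hatjispyros et al.\ (2015).

Model (\ref{model}) is an ordinary Dirichlet process mixture. Its kernel involves the finite dimensional integral $Z(\mu,s)$, but no normalizing constant depends on $Q$. Under the priors below $Z(\mu,s)$ has a known lower bound $z_0>0$, and a draw from the posterior predictive of $f$ takes two steps.
\begin{itemize}
\item[{\bf 1.}] Draw $(Q,s)$ from the posterior.
\item[{\bf 2.}] Draw values $\mu$ from this $Q$, accepting each with probability $z_0/Z(\mu,s)$. Return a draw from ${\rm N}(\mu,sI)$ at the first accepted value.
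\end{itemize}
We write $f^*,g^*,P^*$ for the true values and measure the posterior $\Pi_n$ by
$${\cal R}_n(f^*)=\E\int d_1(f,f^*)\,\Pi_n(df).$$
By Jensen's inequality this also bounds the $L_1$ risk of the posterior predictive of $f$. There are two specifications.

\head{Specification A.} The dimension is arbitrary, $0\le w\le1$ and $s=1$. The base measure $P_0$ is ${\rm N}(0,I)$ conditioned on $S_{\alpha/2}(w)$. The true $P^*$ is concentrated on $S_\alpha(w)$ and satisfies $\int e^{b|\mu|^2}P^*(d\mu)\le2$ for some $b>0$.

\head{Theorem 3.} {\it Under Specification A, for $n\ge3$,
$${\cal R}_n(f^*)\le n^{-1/4}\exp(C\log n/\log\log n),$$
where $C$ depends only on $d,\alpha,b$ and $c$, and not on $w$.}

\head{Specification B.} Here $d=1$ and $w(x)\le C_we^{C_w|x|}$ for some $C_w$. For given $M>0$ and $0<s_0\le s_1<\infty$, the true density lies in
$${\cal F}=\{\phi_s*P:\ P([-M,M])=1,\ s_0\le s\le s_1\}.$$
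The base measure is ${\rm N}(0,1)$ conditioned on $[-M,M]$. The prior of $s$ is concentrated on $[s_0,s_1]$ and, if $s_0<s_1$, has a density bounded away from zero there.

\vspace{0.1in}
Let $\omega(dx)=w(x)\phi_{s_0}(x)\,dx$, and let $h_k$ be the least $L_2(\omega)$ norm of a monic polynomial of degree $k$. This is the norm of the $k$-th monic orthogonal polynomial of $\omega$. Define
\begin{equation}\label{rate}
k_n=\min\{k\ge1:\ \sqrt n\,h_k\le k!\},\qquad r_n=(k_n!)^{-1/2}.
\end{equation}

\head{Theorem 4.} {\it Under Specification B,
$$\inf_{\widehat f}\sup_{f^*\in{\cal F}}\E\,d_1(\widehat f,f^*)=r_n\,n^{o(1)}\qquad\mbox{and}\qquad\sup_{f^*\in{\cal F}}{\cal R}_n(f^*)=r_n\,n^{o(1)},$$
where the infimum is over all estimators based on the biased sample. Moreover
$$n^{-1/2+o(1)}\le r_n\le n^{-1/4+o(1)}.$$
The $o(1)$ terms depend only on $w,M,s_0,s_1$ and the prior.}

\section{Illustrations}

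If $\log h_k=(\beta+o(1))\,k\log k$, then (\ref{rate}) gives $(1-\beta)\log k_n!\sim\frac12\log n$, and so
$$r_n=n^{-1/\{4(1-\beta)\}+o(1)}.$$
To find $\beta$ we bound $h_k$ above by the norm of $x^k$. For lower bounds we use the classical fact that a monic polynomial of degree $k$ has $L_2$ norm at least $(t/C)^k$ on an interval of length $t\ge1$. The Appendix shows that always $C^{-k}\le h_k\le(C\sqrt k)^k$.

\head{Example 1.} Suppose $w(x)\ge C^{-1}e^{-Cx^2}$ on a half line. This covers length bias, a one-sided detection limit, and the significance filter $w(x)={\bf 1}(|x|>1.96)$. For large $k$ the density of $\omega$ is at least $e^{-C'k}$ on $[\sqrt k,2\sqrt k]$ or on its reflection. Thus $\beta=1/2$, and the minimax rate over $\cal F$ is $n^{-1/2+o(1)}$, as for unbiased data.

\head{Example 2.} Suppose $w$ has bounded support. Then $\beta=0$ and the rate is $n^{-1/4+o(1)}$. The exponent is the same for a wide window containing $[-M,M]$ as for a small set of positive measure far away from it.

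\head{Example 3.} Let $w(x)=\exp(-|x|^\gamma)$ with $\gamma>2$. The interval $[0,k^{1/\gamma}]$ and the polynomial $x^k$ give $\beta=1/\gamma$, so the rate is $n^{-\gamma/(4\gamma-4)+o(1)}$. Every exponent between $1/4$ and $1/2$ therefore occurs.

\head{Example 4.} Let $S$ be any closed subset of $\R^d$, and record only observations within distance $\delta$ of $S$. On $S$ we have $Z\ge\alpha=\int_{|z|<\delta}\phi(z)\,dz$. Theorem 1 applies to all mixing distributions on $S$, and Theorem 3 to the sub-Gaussian ones, with constants that do not depend on the shape of $S$.

\section{Discussion}

For normal location mixtures, modeling the biased density and debiasing afterwards does not require a positive weight function. With a bounded weight and known variance, the condition that replaces positivity is a lower bound on the selection probability of each component. Up to subpolynomial factors, the price is at most a square root, and Example 2 shows that it can be paid in full.

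The extrapolation relies on the normal kernel with a common variance, and we make no claim when that model is wrong. An unknown variance is covered only on the line with bounded locations. The factors $n^{o(1)}$ may be large at practical sample sizes, especially when $\alpha$ is small. Theorem 2 concerns the number of observations and not the computing time. We do not know whether the term $\log\ell$ in its exponent can be removed.

\section*{Appendix: Asymptotics}

The constant $C$ may change from line to line. We write $|E|$ for Lebesgue measure, $\|\nu\|$ for the total variation norm, $U$ for a standard normal vector, and $d_H(g,g')=\|\sqrt g-\sqrt{g'}\|_2$, so that $d_1\le2d_H$. Three known inequalities are used.

\begin{itemize}
\item[(R)] (Brudnyi and Ganzburg, 1973.) If $V\subset\R^d$ is a convex body, $E\subset V$ has positive measure and $p$ is a polynomial of degree at most $m$, then $\sup_V|p|\le(4d|V|/|E|)^m\sup_E|p|$. With Markov's inequality this gives
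$$\sup_V|p|\le\Big(\frac{8d|V|}{|E|}\Big)^m\frac2{|E|}\int_E|p|.$$
\item[(K)] (Kovrijkine, 2001, Lemma 1.) Let $h$ be entire, with $h(0)\ne0$ and $|h(\zeta)|\le A$ for $|\zeta|\le4$. Let $E$ be a set of positive measure in a real interval of length one containing $0$. Then, for an absolute constant $C_0\ge2$,
$$|h(0)|\le(C_0/|E|)^{\log_2(A/|h(0)|)}\sup_E|h|.$$
\item[(N)] (Nazarov, Sodin and Volberg, 2003, Lemma A, for the normal density.) Let $V$ be a convex body, $E\subset V$ closed and $\lambda>1$. Let $E_\lambda$ consist of those $z\in E$ such that $E$ fills a proportion at least $1-1/\lambda$ of every segment in $V$ containing $z$. Then $\Pr(U\in E_\lambda\mid U\in V)\le\Pr(U\in E\mid U\in V)^\lambda$.
\end{itemize}

Given two mixtures, let $Z_f$ and $Z_{f'}$ be their denominators in (\ref{bias}), and put $u=f/Z_f-f'/Z_{f'}$. Then $f-f'=Z_f(u-f'\int u)$, so
\begin{equation}\label{norm}
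d_1(f,f')\le2Z_f\|u\|_1.
\end{equation}
When the weight function is common to both, $g-g'=wu$.

\subsection*{A.1 The square root law}

\head{Lemma 1.} {\it Let $0\le w\le1$, let $\nu$ be a finite signed measure on $S_\alpha(w)$, and put $u=\phi*\nu$. There is $C=C(d,\alpha)$ such that, for every integer $m\ge1$,}
$$\|u\|_1^2\le C^m\|\nu\|\Big(\|wu\|_1+\frac{\|\nu\|}{\sqrt{m!}}\Big).$$

\head{Proof.} Let $\kappa_r(x)=e^{-|x|/r}$. Define the measure
$$\chi(dx)=w(x)|u(x)|\,dx+|\nu|(dx)/\sqrt{m!}$$
and the function $\Lambda=\kappa_1*\chi$. We first show that
\begin{equation}\label{local}
|u(\mu+z)|\le C^me^{(m+1)|z|}\Lambda(\mu)\qquad(\mu\in S_\alpha(w),\ z\in\R^d).
\end{equation}
Cram\'er's inequality for Hermite polynomials is $|{\rm He}_m(t)|\le1.09\sqrt{m!}\,e^{t^2/4}$. It shows that the $m$-th derivative of $\phi$ at $x$, along any unit vector, is at most $C\sqrt{m!}\,e^{-|x|}$ in absolute value. Hence the Taylor polynomial $p$ of degree $m-1$ of $z\mapsto u(\mu+z)$ satisfies
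\begin{equation}\label{taylor}
|u(\mu+z)-p(z)|\le C|z|^me^{|z|}\Lambda(\mu).
\end{equation}
Choose $R_0\ge1$ with $\Pr(|U|>R_0)\le\alpha/4$, and let
$$E=\{z:\ |z|\le R_0,\ w(\mu+z)\ge\alpha/2\}.$$
Since $Z(\mu)\ge\alpha$, we have $|E|\ge\Pr(U\in E)\ge\alpha/4$. Also $\int_E|u(\mu+z)|\,dz\le2\alpha^{-1}e^{R_0}\Lambda(\mu)$. By (\ref{taylor}), $\int_E|p|\le C^m\Lambda(\mu)$, and by (R), $|p|\le C^m\Lambda(\mu)$ on the unit ball. Chebyshev's bound on the growth of polynomials, applied on lines through the origin, gives $|p(z)|\le(2|z|)^mC^m\Lambda(\mu)$ for $|z|\ge1$. Together with (\ref{taylor}) this proves (\ref{local}).

Next set
$$r=m+1,\qquad\rho=(1-r^{-2})^{1/2},\qquad t=r^2(1-\rho)=\frac1{1+\rho}<1,$$
and define
$$J(a)=\int\phi_{\rho r^2}(x-a)\,(\phi_t*\nu)(x)^2\,dx.$$
As a function of $(\mu,\mu')$, the integral $\int\phi_{\rho r^2}(x-a)\phi_t(\mu-x)\phi_t(\mu'-x)\,dx$ is the joint density of two ${\rm N}(a,r^2I)$ vectors with correlation $\rho$. The conditional variance of one given the other is $r^2(1-\rho^2)=1$. So this density equals $\phi_{r^2}(\mu-a)\,\phi(\mu'-a-\rho(\mu-a))$. Integrating against $\nu(d\mu')\nu(d\mu)$ yields the identity
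\begin{equation}\label{identity}
J(a)=\int\phi_{r^2}(\mu-a)\,u\big(\mu+(1-\rho)(a-\mu)\big)\,\nu(d\mu).
\end{equation}
Since $1-\rho\le r^{-2}$, the value of $|u|$ in (\ref{identity}) is, by (\ref{local}), at most
$$C^me^{|\mu-a|/r}\Lambda(\mu)\le C^me^{2|\mu-a|/r}(\kappa_r*\chi)(a).$$
Moreover $\phi_{r^2}(y)e^{2|y|/r}\le Cr^{-d}\kappa_r(y)$. Therefore
$$J(a)\le C^mr^{-d}\,(\kappa_r*\chi)(a)\,(\kappa_r*|\nu|)(a).$$
As $t<1$, we have $\|u\|_1\le\|\phi_t*\nu\|_1$, and Jensen's inequality bounds this by $\int\sqrt{J(a)}\,da$. Finally $\int\kappa_r=Cr^d$, so the Cauchy--Schwarz inequality gives $\|u\|_1^2\le C^mr^d\|\chi\|\,\|\nu\|$. The factor $r^d$ is absorbed in $C^m$. $\Box$

\head{Proof of Theorem 1.} (a) We may assume $\varepsilon<e^{-3}$. Put $\nu=P/Z_f-P'/Z_{f'}$, so that $\|\nu\|\le2/\alpha$. The least $m$ with $\sqrt{m!}\ge1/\varepsilon$ is at most $CL/\log L$. In situation (i), Lemma 1 with this $m$ and (\ref{norm}) give the result.

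In situation (ii), $\int_{B\setminus B'}f\le\int_{B\setminus B'}g\le\varepsilon$. By Markov's inequality, the set of $\mu$ with $\Pr(\mu+U\in B\setminus B')>\alpha/2$ has $P$-mass at most $2\varepsilon/\alpha$. The other points of $S_\alpha({\bf 1}_B)$ lie in $S_{\alpha/2}(w_1)$, where $w_1={\bf 1}_{B\cap B'}$. The same argument applies to $P'$. Let $\nu_1$ be the restriction of $\nu$ to $S_{\alpha/2}(w_1)$. Since $\phi*\nu=g-g'$ on $B\cap B'$,
\begin{equation}\label{restrict}
\|\nu-\nu_1\|\le4\varepsilon/\alpha^2,\qquad\|w_1(\phi*\nu_1)\|_1\le5\varepsilon/\alpha^2.
\end{equation}
Apply Lemma 1 to $\nu_1$, $w_1$ and $\alpha/2$, and then (\ref{norm}).

(b) Fix $\mu_0\in S$ and take $\mu_j\in S$ with $Z(\mu_j)\to0$. As $Z$ is positive and continuous, $|\mu_j|\to\infty$. With $P=\delta_{\mu_0}$ and $P_j=(\delta_{\mu_0}+\delta_{\mu_j})/2$ we get $d_1(f,f_j)\to1$ and $d_1(g,g_j)\le2Z(\mu_j)/Z(\mu_0)\to0$.

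(c) Use Lemma 5 below, with $M=s_0=s_1=1$ and $n=\lceil\varepsilon^{-2}\rceil$, and the value of $r_n$ found in Example 2. $\Box$

\subsection*{A.2 The dimension free bound}

In this subsection all constants $C$ are absolute.

\head{Lemma 2.} {\it Let $0\le w\le1$ and $u(x)=\sum_{j=1}^ka_j\phi(x-\mu_j)$, where $\sum|a_j|\le1$ and $\mu_j\in S_\alpha(w)$. Let $\eta$ and $\ell$ be as in Theorem 2. If $C$ is large enough and $\|wu\|_1\le\varepsilon:=(\alpha\eta/k)^{C\log(\ell/\alpha)}$, then $\|u\|_1\le\eta$.}

\head{Proof.} Fix $i$, write $v_j=\mu_j-\mu_i$, and consider the entire function
$$F_i(z)=\frac{u(\mu_i+z)}{\phi(z)}=\sum_ja_j\exp\big(\langle v_j,z\rangle-|v_j|^2/2\big).$$
Put $\varepsilon_0=2\varepsilon/\alpha\le1$. We have $\E\,w(\mu_i+U)|F_i(U)|\le\varepsilon$ and $\E\,w(\mu_i+U)\ge\alpha$. It follows that $\Pr(|F_i(U)|<\varepsilon_0)\ge\alpha/2$. For $0<\tau\le1/2$ define
$$\lambda=\frac4\alpha\log\frac2\tau,\qquad A=\Big(\frac{16k}{\alpha\tau}\Big)^{81},\qquad q=A\,\varepsilon_0^{1/\{1+\log_2(C_0\lambda)\}}.$$
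We claim that
\begin{equation}\label{quantile}
\Pr(|F_i(U)|>q)\le\tau.
\end{equation}

Let $R^2=2\log\{16k/(\alpha\tau)\}$. Let $V$ be the intersection of the slabs $\{|\langle v_j,z\rangle|\le R|v_j|\}$ with a closed ball about the origin, so large that $\Pr(U\notin V)\le\alpha\tau/4$. The set $E=\{z\in V:|F_i(z)|\ge\varepsilon_0\}$ has $\Pr(U\in E\mid U\in V)\le1-\alpha/4$. By (N), $\Pr(U\in E_\lambda)\le\tau/2$. As $q\ge\varepsilon_0$, it remains to show that $|F_i|\le q$ on $E\setminus E_\lambda$.

A point $z$ of this set lies on a segment in $V$, on a proportion at least $1/\lambda$ of which $|F_i|<\varepsilon_0$. Let $y\in2V$ be the difference of its endpoints and $h(\zeta)=F_i(z+\zeta y)$. For $|\zeta|\le4$ the real part of $z+\zeta y$ lies in $9V$, so
$$|h(\zeta)|\le\max_j\exp(9R|v_j|-|v_j|^2/2)\le e^{81R^2/2}=A.$$
By (K), $|h(0)|\le(A/|h(0)|)^{\log_2(C_0\lambda)}\varepsilon_0$. This gives $|h(0)|\le q$ and proves (\ref{quantile}).

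If $1/\eta\le k$, take $\tau=\eta/2$. Since $|u(x)|\le\sum_i|a_i|\phi(x-\mu_i)$,
\begin{equation}\label{caseone}
\|u\|_1\le\sum_i\int\min\{|a_i|\phi(x-\mu_i),|u(x)|\}\,dx=\sum_i\E\min\{|a_i|,|F_i(U)|\}\le\frac\eta2+kq.
\end{equation}

If $1/\eta>k$, take $\tau=(k+1)^{-2}$ and draw $z_0,\ldots,z_k$ independently from ${\rm N}(0,I/2)$. By (\ref{quantile}), with positive probability $|F_i(z_l-z_m)|\le q$ for all $l\ne m$. The matrix with entries $F_i(z_l-z_m)$ has order $k+1$ and rank at most $k$. It is therefore not strictly diagonally dominant, and $|F_i(0)|\le kq$.

Now let $\psi_j(x)=\phi_{1/2}(x-\mu_j)^{1/2}$, so that $\langle\psi_i,\psi_j\rangle=e^{-|\mu_i-\mu_j|^2/4}$. The operator $T=\sum_ja_j\psi_j\otimes\psi_j$ on $L_2$ is symmetric and has rank at most $k$. If $t_l$ and $e_l$ are its nonzero eigenvalues and unit eigenfunctions, then $\sum_ja_j\psi_j^2=\sum_lt_le_l^2$. Convolving this function with $\phi_{1/2}$ gives $u$. Hence
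\begin{equation}\label{casetwo}
\|u\|_1^2\le\Big(\sum_l|t_l|\Big)^2\le k\,{\rm tr}\,T^2=k\sum_{i,j}a_ia_je^{-|\mu_i-\mu_j|^2/2}=k\sum_ia_iF_i(0)\le k^2q.
\end{equation}

In both cases $A\le\{k/(\alpha\eta)\}^{C'}$ and $1+\log_2(C_0\lambda)\le C'\log(\ell/\alpha)$ for an absolute $C'$. A large enough $C$ in the definition of $\varepsilon$ therefore makes $q\le\eta^2/k^2$. Now (\ref{caseone}) or (\ref{casetwo}) completes the proof. $\Box$

\head{Proof of Theorem 2.} (a) Take $\nu$ and $\nu_1$ from the proof of Theorem 1, with $\nu_1=\nu$ and $w_1=w$ in situation (i). Apply Lemma 2 to $(\alpha/2)\,\phi*\nu_1$ and $w_1$, with $(k,\alpha,\eta)$ replaced by $(2k,\alpha/2,\alpha\eta/8)$. These replacements only alter the absolute constant in the exponent. We obtain $\|\phi*\nu_1\|_1\le\eta/4$, and (\ref{restrict}) and (\ref{norm}) give $d_1(f,f')\le\eta$.

(b) We use the minimum distance estimate $\widehat g$ within the model. If the sets $\{g>g'\}$ have Vapnik--Chervonenkis dimension at most $D\ge1$, it satisfies $\E\,d_1(\widehat g,g)\le C\sqrt{D/n}$ (Devroye and Lugosi, 2001, Chapters 4 and 6). Here these sets are intersections of the fixed set $\{w>0\}$ with sets $\{x:\sum_{j\le2k}a_je^{\langle\mu_j,x\rangle}>0\}$. A class with $p$ real parameters, in which membership is decided by $t$ arithmetic operations, exponentials and comparisons, has dimension at most $Cp^2t^2$ (Anthony and Bartlett, 1999, Theorem 8.14). So we can take $D=C(kd)^4$. Let $\widehat f$ be the mixture whose biased version is $\widehat g$, and apply Markov's inequality and part (a). $\Box$

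\subsection*{A.3 The posterior of the biased density}

From now on $L=\log n$ and $n$ is large. The next proof adapts the moment matching argument of Ghosal and van der Vaart (2001).

\head{Lemma 3.} {\it Let $\varepsilon_n^2=L^{d+1}/n$. Under either specification there is a constant $T$ such that
$$\E\,\Pi_n\{d_H(g,g^*)>T\varepsilon_n\}\le2/n$$
for large $n$, uniformly in $f^*$. Under Specification A, $T$ and the required size of $n$ depend only on $d,\alpha,b,c$.}

\head{Proof.} Write $g=wm$, where $m(x)=\int\phi_s(x-\mu)Z(\mu,s)^{-1}Q(d\mu)$. On the support of the prior the integrand is bounded and Lipschitz in $(\mu,s)$, uniformly in $x$. Under A this holds because $Z$ is $1$-Lipschitz and at least $\alpha/2$. Under B it holds because $Z$ is smooth and positive on a compact set. The true $Q^*(d\mu)\propto Z(\mu,s^*)P^*(d\mu)$ and $g^*$ have uniformly sub-Gaussian tails.

Choose a ball $D$ of radius $C_1\sqrt L$ which contains all the data with probability at least $1-1/n$. On $D$ we have $m^*\ge n^{-C_2}$. Put $\xi=n^{-C_2-3}$, and call two functions \emph{close} if they differ by at most $m^*/n^2$ on $D$. A difference $O(\xi)$ is enough for this.

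Choose a closed ball $D'$ of radius $C_3\sqrt L$ such that $Q^*(D'^c)\le\xi$, and such that the integrand is at most $\xi$ for $x\in D$, $\mu\notin D'$. For $x\in D$ and $\mu\in D'$, replacing $\exp(\langle x,\mu\rangle/s)$ by its Taylor polynomial of degree $\lceil C_4L\rceil$ changes the integrand by at most $\xi$. By Carath\'eodory's theorem, the restriction of any $Q$ to $D'$ can be replaced by a measure of the same mass on $N\le CL^d$ points of its support, without changing the integral of $p(\mu)e^{-|\mu|^2/(2s)}/Z(\mu,s)$ for any polynomial $p$ of that degree. This changes $m$ by $O(\xi)$ on $D$. There are two consequences.

First, sort the $N$ atoms, their weights and $s$ into grid cells of side $\delta=\xi/N^2$. This splits the model into at most $\exp(CL^{d+1})$ classes, within each of which all the functions $m$ are close.

Second, apply the reduction to $Q^*$, normalize the result, and write it in stick--breaking form with last proportion one. In the representation of Sethuraman (1994), require the first $N$ atoms, the first $N$ proportions and $s$ to be within $\delta$ of these values and of $s^*$. Each requirement has probability at least $n^{-C}$; under A we use that $S_{\alpha/2}(w)$ contains the $\delta$-neighbourhood of $S_\alpha(w)$. The weights are then correct to a total error $O(N^2\delta)$. So $m$ is close to $m^*$ with prior probability at least $\exp(-CL^{d+1})$.

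Let ${\cal L}(g)=\prod_i(g/g^*)(X_i)$ and let $\Omega$ be the event that all the data lie in $D$. On $\Omega$, the prior integral of $\cal L$ is at least $\frac12\exp(-CL^{d+1})$. If a class contains some $g_1$ with $d_H(g_1,g^*)>T\varepsilon_n$, then $g\le g_1+g^*/n^2$ on $D$ throughout that class. Thus
$$\E\,{\bf 1}_\Omega\sup_{\rm class}\sqrt{\cal L}\le\big(1-T^2\varepsilon_n^2/2+1/n\big)^n\le\exp(1-T^2L^{d+1}/2).$$
A probability is at most its square root. Summing over such classes therefore bounds the expectation in the lemma by $1/n+C\exp\{(C-T^2/2)L^{d+1}\}$. Take $T$ large. $\Box$

\head{Proof of Theorem 3.} Both $P^*$ and the measure $P$ in (\ref{debias}) are concentrated on $S_{\alpha/2}(w)$. Theorem 1(a), with $\alpha/2$ in place of $\alpha$, and Lemma 3 give ${\cal R}_n(f^*)\le\Psi(2T\varepsilon_n)+4/n$. Small values of $n$ are covered by enlarging $C$. $\Box$

\subsection*{A.4 The minimax rate}

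Assume Specification B. Write $a\lesssim b$ if $a\le n^{o(1)}b$, uniformly over the densities and degrees involved, and $a\approx b$ if also $b\lesssim a$. Call a quantity negligible if it decays faster than every power of $n$. Let $R=\sqrt L\log L$ and $I=[-R,R]$. For degrees $k\le3L/\log L$,
\begin{equation}\label{scales}
C^k\approx(\log L)^k\approx1,\qquad k!\approx L^k,\qquad R^k\approx L^{k/2},
\end{equation}
and integrals of the form $\int_{|x|>R}(C|x|)^{2k}e^{C|x|-x^2/C}dx$ are negligible.

Fix a bounded set $E$ of positive measure on which $w$ is bounded away from zero. A monic polynomial of degree $k\ge1$ has supremum norm at least $2^{-k}$ on $[-1,1]$. Using (R) for the lower bound and $x^k$ for the upper bound,
$$C^{-k}\le h_k\le(C\sqrt k)^k.$$
Hence $K=k_n$ tends to infinity, and by (\ref{scales}) it is at most $2L/\log L$. Its definition gives
\begin{equation}\label{defK}
h_K\lesssim n^{-1/2}L^K\lesssim h_{K-1},\qquad r_n\approx L^{-K/2}.
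\end{equation}
Since $h_K\gtrsim1$ and $h_{K-1}\lesssim L^{K/2}$, it follows that $n^{-1/2}\lesssim r_n\lesssim n^{-1/4}$.

Let $\|\cdot\|_I$ be the $L_2$ norm for the restriction of $\omega$ to $I$, and let $\pi_k$ be the monic orthogonal polynomials of this restriction. Their zeros are simple and lie in $I$. Thus
$$\|\pi_k\|_I^2\le h_k^2\le\|\pi_k\|_I^2+\int_{|x|>R}(2|x|)^{2k}\omega(dx),$$
so $\|\pi_k\|_I\approx h_k$ for $k\le K$. Also $\|\pi_{k+1}\|_I\le\|x\pi_k\|_I\le R\|\pi_k\|_I$. With (\ref{defK}) this yields
\begin{equation}\label{lowernorm}
\|\pi_j\|_I\gtrsim n^{-1/2}L^{(K+j)/2}\qquad(0\le j<K).
\end{equation}

\head{Lemma 4.} {\it Fix $T$. If $f,f'\in{\cal F}$ and $d_H(g,g')\le TL/\sqrt n$, then $d_1(f,f')\lesssim r_n$.}

\head{Proof.} Let the variances be $s\ge s'$ and put $\Delta=(1/s'-1/s)/2$. With $u$ as in (\ref{norm}), let $F=u/\phi_{s'}$. The denominators $Z_f,Z_{f'}$ are bounded above and away from zero, and the locations are bounded. So $F$ is entire and, for complex $z$ and real $x$,
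\begin{equation}\label{growth}
|F(z)|\le Ce^{C|z|+\Delta|z|^2},\qquad F(x)\ge C^{-1}e^{\Delta x^2-C|x|}-Ce^{C|x|}.
\end{equation}

We first show that the variances nearly agree. If $\Delta>0$, put $y=C_1/\Delta$. Since $\Delta$ is bounded, a large constant $C_1$ ensures that $y\ge1$, $E\subset[-y,y]$ and, by (\ref{growth}), $F(y)\ge1$. We have $\int_E|F|\le Cd_1(g,g')$, so $|F|\le CL/\sqrt n$ on at least half of $E$. The function $h(\zeta)=F(y-2y\zeta)$ is bounded by $e^{Cy}$ for $|\zeta|\le4$. Then (K) gives $1\le(Cy)^{Cy}L/\sqrt n$. Hence $y\ge L/(C\log L)$, that is,
$$\Delta\le C(\log L)/L.$$
By (\ref{growth}), $|F(z)|\lesssim1$ for $|z|\le2L/\log L$. Cauchy's estimate on circles of radius $L/\log L$, with (\ref{scales}), now gives
\begin{equation}\label{derivative}
\sup_I|F^{(K)}|\lesssim1.
\end{equation}

On $I$ we have $f/Z_f+f'/Z_{f'}\le Ce^{CR+\Delta R^2}\phi_{s'}\lesssim\phi_{s'}$. Also $\phi_{s_0}\le C\phi_{s'}$. Therefore
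$$\|F\|_I^2\lesssim\int_I\frac{wu^2}{f/Z_f+f'/Z_{f'}}\le2d_H(g,g')^2\lesssim\frac1n.$$
Let $p=\sum_{j<K}b_j\pi_j$ be the orthogonal projection of $F$ on the polynomials of degree less than $K$. By (\ref{lowernorm}), $|b_j|\le\|F\|_I/\|\pi_j\|_I\lesssim L^{-(K+j)/2}$. As $|\pi_j|\le(2R)^j$ on $I$, we get $\sup_I|p|\lesssim L^{-K/2}$.

The analytic function $F-p$ has at least $K$ distinct zeros in $I$. Otherwise the polynomial with a simple zero at each of its sign changes would have degree less than $K$ and would not be orthogonal to it. So $p$ interpolates $F$ at $K$ points of $I$. The remainder formula for interpolation and (\ref{derivative}) give
$$\sup_I|F-p|\le\frac{(2R)^K}{K!}\sup_I|F^{(K)}|\lesssim L^{-K/2}.$$
Thus $\int_I|u|\le\sup_I|F|\lesssim r_n$. The integral of $|u|$ outside $I$ is negligible, and (\ref{norm}) completes the proof. $\Box$

\head{Lemma 5.} {\it There are $f,f'\in{\cal F}$, both with variance $s_0$, such that $d_H(g,g')\le1/(2\sqrt n)$ and $d_1(f,f')\gtrsim r_n$.}

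\head{Proof.} Write $s=s_0$. Consider signed measures $\nu$ on the $K+2$ equally spaced points from $-M$ to $M$, and put $F=(\phi_s*\nu)/\phi_s$. Require that $\nu(\R)=0$ and that $F$ be orthogonal, for $\|\cdot\|_I$, to the polynomials of degree less than $K$. These are $K+1$ homogeneous linear conditions, so there is a solution with $\|\nu\|=1$. Since $|F(z)|\le e^{M|z|/s}$, the bound (\ref{derivative}) holds again.

Let $p$, of degree less than $K$, interpolate $F$ at the zeros of $\pi_K$. By orthogonality and the remainder formula,
$$\|F\|_I\le\|F-p\|_I\le\frac{\|\pi_K\|_I}{K!}\sup_I|F^{(K)}|\lesssim n^{-1/2}.$$
For $0<t\le1$, both $P=|\nu|$ and $P'=|\nu|+t\nu$ are probability measures. Since $f(x)\ge C^{-1}e^{-C|x|}\phi_s(x)$,
$$d_H(g,g')^2\le\frac4{Z_f}\int w\,\frac{(f-f')^2}f\le Ct^2\int F(x)^2e^{C|x|}\,\omega(dx)\lesssim\frac{t^2}n.$$
So some $t\approx1$ gives $d_H(g,g')\le1/(2\sqrt n)$.

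It remains to bound $d_1(f,f')=t\|\phi_s*\nu\|_1$ from below. One grid point has $|\nu|$-mass at least $1/(K+2)$. The numerator of its Lagrange polynomial has coefficients of total size at most $(1+M)^{K+1}$. The absolute value of the denominator is, for some $i$,
$$\Big(\frac{2M}{K+1}\Big)^{K+1}i!\,(K+1-i)!\ge(M/e)^{K+1}.$$
Integrating this polynomial against $\nu$ shows that $|\int\mu^j\nu(d\mu)|\ge C^{-K}$ for some $j\le K+1$. The Hermite polynomial $H_j(x)=\E(x+\sqrt{-s}\,U)^j$ satisfies $\int H_j(x)\phi_s(x-\mu)\,dx=\mu^j$ and $|H_j(x)|\le(|x|+C\sqrt j)^j$. Hence, up to a negligible term,
$$C^{-K}\le\Big|\int H_j\,(\phi_s*\nu)\Big|\le(CR)^{K+1}\|\phi_s*\nu\|_1.$$
By (\ref{scales}), $\|\phi_s*\nu\|_1\gtrsim L^{-K/2}\approx r_n$. $\Box$

\head{Proof of Theorem 4.} The range of $r_n$ was established after (\ref{defK}). Lemmas 3 and 4 give $\sup_{\cal F}{\cal R}_n\lesssim r_n$, and the minimax risk is at most $\sup_{\cal F}{\cal R}_n$. For the pair in Lemma 5, the probabilities of any event under the two laws of the sample differ by at most $\sqrt n\,d_H(g,g')\le1/2$. By Le Cam's two point bound, every estimator has risk at least $d_1(f,f')/8\gtrsim r_n$ at $f$ or at $f'$. $\Box$

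\section*{References}

\begin{description}

\item {\sc Anthony, M. and Bartlett, P.L.} {\sl Neural Network Learning: Theoretical Foundations}. Cambridge University Press (1999).

\item {\sc B\"ohning, D. and Kuhnert, R.} Equivalence of truncated count mixture distributions and mixtures of truncated count distributions. {\sl Biometrics} {\bf 62}, 1207--1215 (2006).

\item {\sc Brudnyi, Yu. and Ganzburg, M.} On an extremal problem for polynomials in $n$ variables. {\sl Izv. Akad. Nauk SSSR Ser. Mat.} {\bf 37}, 344--355 (1973).

\item {\sc Cox, D.R.} Some sampling problems in technology. In {\sl New Developments in Survey Sampling}. Wiley, New York (1969).

\item {\sc Daskalakis, C., Gouleakis, T., Tzamos, C. and Zampetakis, M.} Efficient statistics, in high dimensions, from truncated samples. {\sl IEEE Symposium on Foundations of Computer Science} (2018).

\item {\sc Daskalakis, C., Kontonis, V., Tzamos, C. and Zampetakis, M.} A statistical Taylor theorem and extrapolation of truncated densities. {\sl Conference on Learning Theory} (2021).

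\item {\sc Devroye, L. and Lugosi, G.} {\sl Combinatorial Methods in Density Estimation}. Springer, New York (2001).

\item {\sc Efromovich, S.} Density estimation for biased data. {\sl Annals of Statistics} {\bf 32}, 1137--1161 (2004).

\item {\sc Ghosal, S. and van der Vaart, A.W.} Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. {\sl Annals of Statistics} {\bf 29}, 1233--1263 (2001).

\item {\sc Hatjispyros, S.J., Nicoleris, T. and Walker, S.G.} Bayesian nonparametric density estimation under length bias. arXiv:1510.06307 (2015).

\item {\sc Jones, M.C.} Kernel density estimation for length biased data. {\sl Biometrika} {\bf 78}, 511--519 (1991).

\item {\sc Kontonis, V., Tzamos, C. and Zampetakis, M.} Efficient truncated statistics with unknown truncation. {\sl IEEE Symposium on Foundations of Computer Science} (2019).

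\item {\sc Kovrijkine, O.} Some results related to the Logvinenko--Sereda theorem. {\sl Proceedings of the American Mathematical Society} {\bf 129}, 3037--3047 (2001).

\item {\sc Lee, G. and Scott, C.} EM algorithms for multivariate Gaussian mixture models with truncated and censored data. {\sl Computational Statistics and Data Analysis} {\bf 56}, 2816--2829 (2012).

\item {\sc Nazarov, F., Sodin, M. and Volberg, A.} Local dimension-free estimates for volumes of sublevel sets of analytic functions. {\sl Israel Journal of Mathematics} {\bf 133}, 269--283 (2003).

\item {\sc Sethuraman, J.} A constructive definition of Dirichlet priors. {\sl Statistica Sinica} {\bf 4}, 639--650 (1994).

\item {\sc Tai, W.M. and Aragam, B.} Learning mixtures of Gaussians with censored data. arXiv:2305.04127 (2023).

\item {\sc Wang, G., Wang, M., Zhang, C. and Zhang, Y.} Observable set, observability, interpolation inequality and spectral inequality for the heat equation in $\R^n$. {\sl Journal de Math\'ematiques Pures et Appliqu\'ees} {\bf 126}, 144--194 (2019).

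\end{description}

\end{document}
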